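# Structured Hopfield Networks Whose Associations Are All Robust Have Capacity Polynomial in Their Size

Claude

*Autonomous unpublished manuscript*

## Abstract

Modern Hopfield networks can retrieve exponentially many patterns exactly, but they spend one hidden unit on each. Structured Hopfield networks retrieve associations of patterns, indexed by a set of binary structures, and can represent exponentially many of them compactly. We show that compactness and robustness cannot be combined.

Let $m$ be the size of the smallest exact linear or semidefinite description of the marginal polytope. Suppose that every association is recovered from all perturbations up to a fraction $\delta$ of the diameter of the set of associations. Then there are at most $m^{C(\delta)}$ associations. This holds for all patterns, regularizers, post-transformations and numbers of updates. Independent attention heads attain the bound up to the value of the exponent.

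The result follows from a crowding theorem for linear images of 0/1 polytopes. The same theorem shows that the convex hull of every asymptotically good binary code, linear or not, has exponential linear and semidefinite extension complexity.

## 1 Introduction

An associative memory should hold many items and recover each of them from a corrupted cue. Modern Hopfield networks do both, with a capacity exponential in the dimension (Demircigil et al., 2017; Ramsauer et al., 2021). The Hopfield-Fenchel-Young (HFY) networks of Santos et al. (2025) make the recovery exact, under worst-case perturbations proportional to the norm of the patterns. These models compute one score per memory, so exponential capacity comes with exponential size.

Santos et al. also introduce *structured* networks, which suggest a way around this cost. Their memories are sums $X^\top y$ of patterns, where $y$ ranges over a combinatorial set $\mathcal Y\subseteq\{0,1\}^N$. An update solves a convex problem over the marginal polytope $\mathrm{conv}(\mathcal Y)$, which often has a small description even when $\mathcal Y$ is exponentially large. They give conditions for the exact retrieval of one association, but no capacity bound for the structured model.

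Can some structure give exponentially many robust memories at polynomial size? Counting parameters cannot rule this out, because the memories are generated by the structure and need not be arbitrary data. Checking the familiar structures does not settle it either, since both $\mathcal Y$ and $X$ are free.

**Main contributions.** We answer the question in the negative when all associations, or all but a few, must be robust. Size means the size of an exact linear or semidefinite description of $\mathrm{conv}(\mathcal Y)$.

- We prove a **crowding theorem**. If the size is $m$, then for every $X$ some ball of relative radius $\delta$ contains the associations of at least $|\mathcal Y|^{1/C(\delta)}/m$ structures (§3.1).
- We deduce that, at a fixed worst-case noise level, a network whose associations are all robust has **capacity polynomial in its size** (§3.1).
- We deduce **exponential lower bounds for all asymptotically good binary codes**, with no linearity assumption (§3.2).

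The proof is outlined in §4 and completed in Appendix A. Related work is discussed in §5.

**Notation.** Logarithms are natural. We write $\|\cdot\|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix. The cone of positive semidefinite (PSD) matrices of order $m$ is $\mathbb S^m_+$. The association of a structure $y$ is $x(y)=X^\top y$, and $\bar x_S$ is the mean of $x(y)$ over $y\in S$. A *face* of $\mathcal Y$ is the set of structures with prescribed values in some of the coordinates.

## 2 Background

### 2.1 Structured Hopfield networks

Let $X\in\mathbb R^{N\times D}$ hold the patterns, and let $\mathcal Y\subseteq\{0,1\}^N$ be nonempty. Given a convex regularizer $\Omega$ and a post-transformation $\hat y_\Psi$, a structured HFY network iterates

$$
q^{(t+1)}=\hat y_\Psi\big(X^\top\hat y_\Omega(\beta Xq^{(t)})\big),\qquad 
\hat y_\Omega(\theta)=\operatorname*{argmax}_{y\in\mathrm{conv}(\mathcal Y)}\ \theta^\top y-\Omega(y).
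\tag{1}
$$

A quadratic $\Omega$ gives SparseMAP (Niculae et al., 2018). Factor graphs are included by giving the factor coordinates zero rows in $X$.

### 2.2 The size of a marginal polytope

**Definition 1 (Size).** The *size* of $\mathcal Y$ is the least $m\ge2$ such that $\mathrm{conv}(\mathcal Y)$ is an affine image of the intersection of $\mathbb S^m_+$ with an affine subspace.

This is the semidefinite extension complexity. A linear program with $m$ inequalities and any number of auxiliary variables is a special case, so our bounds also apply to linear descriptions. A face of $\mathcal Y$ has size at most that of $\mathcal Y$. Also, $\dim\mathrm{conv}(\mathcal Y)\le m^2$.

The unstructured network has size at most $N$, the $k$-subsets network at most $2N$, and the sequential $k$-subsets network $O(Nk)$. Spanning trees and bipartite matchings have polynomial size. So do factor graphs of bounded treewidth and polynomial-size dynamic programs (Martin et al., 1990; Wainwright and Jordan, 2008).

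We use the factorization theorem (Yannakakis, 1991; Gouveia et al., 2013; Fiorini et al., 2015) in the following form.

**Proposition 2 (Factorization).** *If $\mathcal Y$ has size at most $m$, there are matrices $g(y)\in\mathbb S^{m+1}_+$ with the following property. For every affine function $\ell$ that is nonnegative on $\mathcal Y$, some $f_\ell\in\mathbb S_+^{m+1}$ satisfies $\ell(y)=\operatorname{tr}(f_\ell\,g(y))$ for all $y\in\mathcal Y$.*

The usual statement factors the facet inequalities with order $m$. On $\mathcal Y$, any other valid inequality is a nonnegative combination of these and a constant, which accounts for the extra row and column.

### 2.3 Noise on the Boolean cube

A scalar or matrix function on $\{\pm1\}^n$ has an expansion $f=\sum_{J\subseteq[n]}\hat f(J)\chi_J$, where $\chi_J(\theta)=\prod_{i\in J}\theta_i$. We write $f^{\le k}$ for its part of degree at most $k$. The noise operator is $T_\tau f=\sum_J\tau^{|J|}\hat f(J)\chi_J$.

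Under the uniform measure, a real polynomial $p$ of degree at most $k$ satisfies

$$
\|p\|_{L^4}\le3^{k/2}\|p\|_{L^2},\qquad \|p\|_{L^2}\le e^{k}\|p\|_{L^1}
\tag{2}
$$

(O'Donnell, 2014, Theorems 9.21 and 9.22).

## 3 Robust Capacity of Structured Networks

### 3.1 Crowding and capacity

Our main result is geometric and makes no reference to the dynamics.

**Theorem 3 (Crowding).** *For every $\delta\in(0,1]$ there is a constant $C(\delta)$ with the following property. Let $\mathcal Y\subseteq\{0,1\}^N$ have size at most $m$, and let $X\in\mathbb R^{N\times D}$ be arbitrary. Let $R>0$ bound the diameter of $\{x(y):y\in\mathcal Y\}$. Suppose that every closed ball of radius $\delta R$ contains $x(y)$ for at most $K$ structures $y$. Then*

$$
|\mathcal Y|\le(mK)^{C(\delta)}.
$$

The constant does not depend on $N$, $D$ or the conditioning of $X$.

To apply the theorem, consider any deterministic rule that maps a query to a structure or reports failure. When the associations are distinct, one such rule runs (1) and returns $y$ if the iterates converge to $x(y)$.

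**Definition 4 (Robust association).** Let $R$ be the diameter of the set of associations. A structure $y$ is *$\delta$-robust* if the rule returns $y$ for every query $q$ with $\|q-x(y)\|\le\delta R$. Otherwise it is *fragile*.

This is the regime of the capacity theorem of Santos et al. (2025, §4.5). There the patterns lie on a sphere of radius $M$, and the tolerated perturbation approaches $M/4$ at low temperature.

**Proposition 5 (Robust capacity).** *A structured network of size $m$ in which every structure is $\delta$-robust has at most $m^{C(\delta)}$ structures. More generally, if $B$ structures are fragile, at most $(1+B)\,m^{C(\delta)+2}$ are $\delta$-robust.*

The proof is in Appendix A.5. In particular, a network with $e^{\Omega(D)}$ associations, all robust at a fixed $\delta$, has size $e^{\Omega(D)}$. Changing the regularizer, the temperature, the post-transformation or the number of updates does not help.

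### 3.2 Particular cases

The exponent in Proposition 5 must grow as $\delta$ decreases.

**Example 1 (Independent heads).** Let $\delta\le1/\sqrt8$ and $k=\lfloor1/(8\delta^2)\rfloor$. Take $X=I$, and let a structure select one of $n\ge2$ coordinates in each of $k$ blocks. The size is at most $kn$, and $\delta R=\delta\sqrt{2k}\le1/2$.

For a query within distance $1/2$ of $y$, the selected coordinate leads in each block by at least $1-1/\sqrt2>1/4$. Sparsemax has margin one, so SparseMAP with $\beta=4$ returns $y$ in one step. Thus, for $m\ge2k$, size $m$ supports $\lfloor m/k\rfloor^k$ structures, all $\delta$-robust.

For fixed $\delta\le1/\sqrt8$, the best capacity at size $m$ with all structures robust is therefore $m^{\Theta(1)}$.

Taking $X=I$ in Theorem 3 also gives a statement about codes. Maximum-likelihood decoding of a binary code is linear optimization over its convex hull.

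**Proposition 6 (Codes).** *Let $p\in(0,1]$, and let $\mathcal Y\subseteq\{0,1\}^N$ have at most $K$ words in every Hamming ball of radius $pN$. Then its size is at least $|\mathcal Y|^{1/C(\sqrt p/2)}/K$. In particular, every family of binary codes with rate and relative distance bounded away from zero has linear and semidefinite extension complexity $2^{\Omega(N)}$.*

### 3.3 Scope

Three restrictions matter.

- Robustness is against all perturbations in a ball. We prove nothing about random noise.
- The description of $\mathrm{conv}(\mathcal Y)$ is exact. Polynomial-size relaxations with fractional vertices can decode good codes from a constant fraction of errors (Feldman et al., 2007). Proposition 6 shows that such a relaxation must have extreme points that are not codewords.
- Size is not running time. A structure can have an efficient maximization oracle and a large size, as matchings in general graphs do.

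## 4 Flat Layers

We now outline the proof of Theorem 3, scaling $X$ so that $R=1$. The plan is to find many associations that are almost optimal for one linear function and almost orthogonal about their center. We then show that a small semidefinite program cannot describe such a configuration.

### 4.1 Finding a flat layer

Because the structures are binary, we can discard unwanted ones without increasing the size. The following observation is in the spirit of Angulo et al. (2015).

**Proposition 7 (Forbidding structures).** *If $\mathcal Y$ has size at most $m$ and $\mathcal B\subseteq\mathcal Y$, then $\mathcal Y\setminus\mathcal B$ is a disjoint union of at most $m^2\max(1,|\mathcal B|)$ faces.*

**Definition 8 (Layer).** A *layer* consists of a face $F$, an affine function $d$ that is nonnegative on $F$, and a point $c$ in the convex hull of the associations. Write $Z=\{y\in F:d(y)\le1\}$ and $H=\log|Z|$. The layer is *$r$-flat* if:

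- **(L1)** $|\{y\in F:d(y)\le t\}|\le\exp(3Ht^{3/2})$ for every integer $t\ge1$;
- **(L2)** $\|\bar x_S-c\|\le r$ for every $S\subseteq Z$ with $|S|\ge e^{H/2}$.

We call $d$ the depth and $H$ the entropy. Condition (L1) keeps deep structures from becoming optimal under a small random perturbation of the scores. Condition (L2) makes $\langle x(y)-c,\,x(y')-c\rangle$ small for almost all pairs in $Z$.

**Proposition 9 (Flat layers exist).** *Let $r\in(0,1]$, $J=\lceil4/r^2\rceil$ and $\xi=40^{-3^J}$. Suppose that $\mathcal Y$ has size at most $m$, that the associations have diameter at most one, and that $\xi\log|\mathcal Y|\ge\log(4m^2)$. Then there is an $r$-flat layer with $H\ge\xi\log|\mathcal Y|$.*

The proof first selects a large set whose mean cannot be moved much by passing to far smaller sets. It then uses Proposition 7 to remove the structures that lie above the desired layer.

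### 4.2 Flat layers force a large size

The analytic tool is a square root of a noisy PSD-valued function with little weight in high degrees.

**Proposition 10 (Square roots after noise).** *Let $f:\{\pm1\}^n\to\mathbb S^\mu_+$ and $0<\tau<1$. There is a matrix function $V=\sum_JV_J\chi_J$ such that $T_\tau f=VV^\top$ and, for every $j$,*

$$
\sum_{|J|=j}\|V_J\|^2\le(2\tau^2)^j\Big(\mu\binom nj\,\mathbb E\|f\|^2\Big)^{1/2}.
$$

**Proposition 11 (Flat layers are expensive).** *Let $\delta\in(0,1]$, $\varepsilon=10^{-11}\delta$ and $r=\delta\varepsilon^7/2$. Suppose that $\mathcal Y$ has size at most $m$ and that the associations have diameter at most one. If an $r$-flat layer has $\|x(y)-c\|>\delta$ for at least half of the $y\in Z$, then $H\le C_1(\delta)\log m$.*

The idea is as follows. By (L1), a typical random score vector gives a valid inequality, and hence a PSD certificate. By (L2), low-degree polynomials cannot tell such scores well from scores aligned with a random member of the layer. If $m$ were small, Proposition 10 would turn the certificates into a certificate for a false inequality.

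**Proof of Theorem 3.** Take $r$ from Proposition 11 and $\xi$ from Proposition 9. If $\xi\log|\mathcal Y|\ge\log(4m^2)$, there is an $r$-flat layer with $H\ge\xi\log|\mathcal Y|$. At most $K$ members of $Z$ have their associations within distance $\delta$ of $c$. So either $e^H<2K$ or Proposition 11 applies. In all cases,

$$
\log|\mathcal Y|\le\xi^{-1}\max\{\log(4m^2),\ \log(2K),\ C_1(\delta)\log m\}.
$$

Since $m\ge2$, the right side is at most $C(\delta)\log(mK)$. ∎

## 5 Related Work

Krotov and Hopfield (2021) realize dense associative memories with one hidden unit per pattern. Several later models have exponentially many attractors with few units. Kafraj et al. (2026) make every binary hidden state a memory and analyze recall under Gaussian noise. Their memories are a linear image of a cube, so neighboring memories are close relative to the diameter. Theorem 3 shows that such crowding occurs for every binary structure of polynomial size with superpolynomially many members. Chaudhuri and Fiete (2019) obtain exponentially many robust states from expander codes, without optimizing over the convex hull of the code.

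In coding theory, good codes are known to be incompatible with particular compact representations. These include small trellises (Lafourcade and Vardy, 1995) and, for linear codes, exact descriptions by parity-check inequalities (Kashyap, 2008). Proposition 6 allows every linear or semidefinite description.

Lower bounds on extension complexity are known for specific polytopes (Fiorini et al., 2015; Rothvoss, 2017; Göös et al., 2018) and, by counting, for most 0/1 polytopes (Rothvoss, 2013; Briët et al., 2015). Lee et al. (2015) obtained semidefinite bounds by approximating PSD factors with low-degree squares. Exponential or nearly exponential semidefinite bounds were recently proved for matchings (OpenAI, 2026), for constraint satisfaction (Kothari and Lin, 2026), and for explicit 0/1 polytopes (arXiv:2612.35578).

Smoothing PSD factors by noise is used by Kothari and Lin. Proposition 10 belongs to this line of work, and we include a direct proof of the form we need. The comparison of random and aligned scores is a low-degree likelihood ratio computation (Hopkins, 2018). The choice of scales in Proposition 9 is an energy increment, as in regularity lemmas.

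What is new, to our knowledge, is the hypothesis of Theorem 3. It assumes only that some linear image of the vertex set is not crowded, with no algebraic structure, symmetry, randomness or embedded hard instance.

## 6 Conclusions

Structure lets a Hopfield network represent exponentially many associations compactly. It does not let all of them tolerate a fixed relative level of worst-case noise. Under that requirement, capacity is polynomial in the size of the marginal polytope, as it already is for independent heads.

We have not determined the best exponent. Example 1 shows that it is at least of order $\delta^{-2}$, while our proof gives a bound that is doubly exponential in a power of $1/\delta$. We also leave open whether Theorem 3 holds for polytopes whose vertices are not binary.

## Appendix A. Proofs of Main Text

### A.1 Proof of Proposition 7

The case $\mathcal B=\emptyset$ is trivial. Since $\dim\mathrm{conv}(\mathcal Y)\le m^2$, some list of at most $m^2$ coordinates determines every structure. Read structures as words in these coordinates.

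For $y\notin\mathcal B$, take its shortest prefix that is not a prefix of a word in $\mathcal B$. The faces defined by these prefixes partition $\mathcal Y\setminus\mathcal B$. Each such prefix is a prefix of a word in $\mathcal B$ with its last bit flipped, so there are at most $m^2|\mathcal B|$ of them. ∎

### A.2 Proof of Proposition 9

Translate the associations so that $\|x(y)\|\le1$. The map $x$ remains affine. Put $H_0=\log|\mathcal Y|$, $L=\log(4m^2)$ and $\eta=r^2/4$.

**Step 1: a stable mean.** For $0\le h\le H_0$, let

$$
Q(h)=\max\{\|\bar x_S\|^2:\ S\subseteq\mathcal Y,\ |S|\ge e^h\}\in[0,1].
$$

This function is nonincreasing. Define $h_0=H_0$ and $h_{j+1}=h_j^3/(40H_0^2)$, so that $h_J\ge\xi H_0\ge L$. Some $j<J$ has $Q(h_{j+1})-Q(h_j)\le1/J\le\eta$. Write $h=h_j$ and $h'=h_{j+1}$, and note that $h\ge40h'$.

Let $S_*$ attain $Q(h)$, and set

$$
c=\bar x_{S_*},\qquad \varphi(y)=\frac12-\frac{\langle c,x(y)-c\rangle}{\eta}.
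$$

Write $\bar\varphi_S$ for the mean of $\varphi$ over $S$. If $|S|\ge e^{h'}$, then $\|\bar x_S\|^2\le\|c\|^2+\eta$, and therefore

$$
\|\bar x_S-c\|^2=\|\bar x_S\|^2-\|c\|^2-2\langle c,\bar x_S-c\rangle\le2\eta\,\bar\varphi_S.
\tag{3}
$$

In particular, $\bar\varphi_S\ge0$ for all such $S$. Hence fewer than $e^{h'}$ structures have $\varphi<0$.

At least half of $S_*$ has $\varphi\le1$. Indeed, the $\lfloor|S_*|/2\rfloor\ge e^{h'}$ members with the smallest values have nonnegative mean. If all the others had $\varphi>1$, we would get $\bar\varphi_{S_*}>1/2$, whereas $\bar\varphi_{S_*}=1/2$.

**Step 2: a slab with controlled growth.** Counting in $\mathcal Y$, let

$$
\nu(v)=\log\max(1,|\{\varphi\le v\}|),\qquad \nu_-(v)=\log\max(1,|\{\varphi<v\}|).
$$

Step 1 gives $\nu(1)-\nu_-(0)\ge h-\log2-h'\ge h/2$. Put $q=\lceil4H_0^2/h^2\rceil\le5H_0^2/h^2$. By telescoping, some $v\in\{0,1/q,\dots,1-1/q\}$ satisfies

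$$
\nu(v+1/q)-b\ge\frac h{2q},\qquad\text{where } b=\nu_-(v).
$$

Choose $\Delta\in\{1/q,2/q,\dots\}$ to maximize $(\nu(v+\Delta)-b)/\Delta^{3/2}$. At $\Delta=1/q$ this ratio is at least $h\sqrt q/2\ge H_0$. For $\Delta>1$ it is less than $H_0$. So the maximum is attained at some $\Delta\le1$.

Set $H_1=\nu(v+\Delta)-b$ and $d=(\varphi-v)/\Delta$. Monotonicity of $\nu$ and the choice of $\Delta$ give

$$
H_1\ge\frac h{2q}\ge4h'\ge4L,\qquad |\{d\le t\}|\le\exp(b+H_1t^{3/2})\quad(t=1,2,\dots).
\tag{4}
$$

**Step 3: removing negative depths.** Let $G=\{0\le d\le1\}$. The set $\{d<0\}$ has at most $e^b$ members, so $|G|\ge e^{b+H_1}/2$. Define weights

$$
w(y)=\sum_{t\ge1}2^{-t}\exp(-b-H_1t^{3/2})\,\mathbf 1[d(y)\le t].
$$

Their total over $\mathcal Y$ is at most one, by (4).

Proposition 7 partitions $\{d\ge0\}$ into at most $m^2e^b$ faces. The faces $F$ with $|G\cap F|<e^{H_1}/(4m^2)$ together contain at most $e^{b+H_1}/4$ members of $G$. The remaining faces thus contain at least $e^{b+H_1}/4$ members. By averaging, one of them satisfies

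$$
H:=\log|G\cap F|\ge H_1-L,\qquad w(F)\le4e^{H-b-H_1}.
$$

For this face, $Z=G\cap F$ and $H\ge3H_1/4\ge3h'$. In particular, $H\ge\xi H_0$ and $H\ge3$. For every integer $t\ge1$,

$$
|\{y\in F:d(y)\le t\}|\le4\cdot2^t\exp\big(H+H_1(t^{3/2}-1)\big)\le\exp(3t+2Ht^{3/2})\le\exp(3Ht^{3/2}).
$$

This is (L1). Finally, $\varphi\le v+\Delta\le2$ on $Z$, and $H/2\ge h'$. So (3) gives $\|\bar x_S-c\|^2\le4\eta=r^2$ for the sets in (L2). ∎

### A.3 Proof of Proposition 10

Put $\lambda=1/(2\tau^2)$.

**One coordinate.** Given PSD matrices $\sigma_+$ and $\sigma_-$, write $\sigma_\pm=\sigma_0\pm\sigma_1$. Define

$$
W_\pm=(\sigma_0\pm\tau\sigma_1)^{1/2},\qquad A=\tfrac12(W_++W_-),\qquad B=\tfrac12(W_+-W_-).
$$

Then $A\succeq0$, $A^2+B^2=\sigma_0$ and $AB+BA=\tau\sigma_1$.

Since $\pm\sigma_1\preceq\sigma_0$, we have $W_\pm^2\preceq\kappa W_\mp^2$ with $\kappa=(1+\tau)/(1-\tau)$. The square root is operator monotone, so $W_\pm\preceq\sqrt\kappa\,W_\mp\preceq\kappa W_\mp$. This rearranges to $\pm B\preceq\tau A$. We obtain three bounds.

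- From $0\preceq A^2\preceq\sigma_0$, we get $\|A^2\|\le\|\sigma_0\|$.
- In an eigenbasis of $A$, with eigenvalues $a_i\ge0$, we have $\tau(\sigma_1)_{ij}=(a_i+a_j)B_{ij}$. Hence $\|AB\|^2=\frac12\sum_{i,j}(a_i^2+a_j^2)B_{ij}^2\le\frac12\tau^2\|\sigma_1\|^2$.
- In an eigenbasis of $B$, with eigenvalues $b_i$, we have $2A_{ii}b_i=\tau(\sigma_1)_{ii}$ and $|b_i|\le\tau A_{ii}$. Hence $b_i^2\le\frac12\tau^2|(\sigma_1)_{ii}|$, and so $\|B^2\|^2\le\frac14\tau^4\|\sigma_1\|^2$.

The block matrix

$$
\Sigma=\begin{pmatrix}A\\ \sqrt\lambda B\end{pmatrix}\begin{pmatrix}A&\sqrt\lambda B\end{pmatrix}\succeq0
$$

therefore satisfies

$$
\|\Sigma\|^2=\|A^2\|^2+2\lambda\|AB\|^2+\lambda^2\|B^2\|^2\le\|\sigma_0\|^2+\tfrac9{16}\|\sigma_1\|^2\le\tfrac12\big(\|\sigma_+\|^2+\|\sigma_-\|^2\big).
\tag{5}
$$

For $s=\pm1$ and $E(s)=(I,\ s\lambda^{-1/2}I)$, it also satisfies

$$
E(s)\,\Sigma\,E(s)^\top=(A+sB)^2=\sigma_0+s\tau\sigma_1.
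\tag{6}
$$

**All coordinates.** Let $\Sigma^{(0)}=f$. Obtain $\Sigma^{(i)}(\theta_{i+1},\dots,\theta_n)$ by applying the construction to the pair $\Sigma^{(i-1)}(\pm1,\theta_{i+1},\dots,\theta_n)$. The result is a single PSD matrix $\Sigma^{(n)}$, with blocks $\Sigma_{J,J'}$ of order $\mu$ indexed by subsets of $[n]$. By (5), $\|\Sigma^{(n)}\|^2\le\mathbb E\|f\|^2$.

By (6), conjugating $\Sigma^{(i)}$ by $E(\theta_i)$ gives $\Sigma^{(i-1)}$ with noise applied in coordinate $i$. Each conjugation is linear and commutes with noise in the other coordinates. Applying them for $i=n,\dots,1$ yields

$$
T_\tau f=\sum_{J,J'}\lambda^{-(|J|+|J'|)/2}\chi_J\chi_{J'}\Sigma_{J,J'}.
$$

Factor $\Sigma_{J,J'}=U_JU_{J'}^\top$ and set $V_J=\lambda^{-|J|/2}U_J$. Then $T_\tau f=VV^\top$. Applying Cauchy-Schwarz to the $\mu\binom nj$ relevant diagonal entries gives

$$
\sum_{|J|=j}\|V_J\|^2=\lambda^{-j}\sum_{|J|=j}\operatorname{tr}\Sigma_{J,J}\le\lambda^{-j}\Big(\mu\binom nj\Big)^{1/2}\|\Sigma^{(n)}\|.\qquad∎
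$$

### A.4 Proof of Proposition 11

Since $m\ge2$, we may assume that $H$ is large in terms of $\delta$. Set

$$
n=\lceil H/\varepsilon^6\rceil,\qquad k=\lceil\varepsilon H\rceil,\qquad\tau=\varepsilon^2.
$$

Then $k\le2\varepsilon H$ and $4k\le n\le2\varepsilon^{-7}k$.

Let $S=\{y\in Z:\|x(y)-c\|>\delta\}$, so that $|S|\ge e^H/2$. For $y\in S$, put $u(y)=(x(y)-c)/\|x(y)-c\|$. We write $\mathbb E_y$ for the uniform average over $S$, and $\mathbb E_\theta$ for that over $\{\pm1\}^n$.

By (L2), for any unit vector $u$, fewer than $e^{H/2}$ members $y'\in Z$ have $\langle u,x(y')-c\rangle>r$. Apply this with $\pm u(y)$. For all but a fraction $4e^{-H/2}$ of the pairs in $S^2$, we get

$$
|\langle u(y),u(y')\rangle|\le r/\delta=\varepsilon^7/2\le k/n.
\tag{7}
$$

**Step 1: random scores.** Let $\Gamma\in\mathbb R^{n\times D}$ have independent standard Gaussian entries. Define

$$
a(y)=\frac{\Gamma(x(y)-c)}{\sqrt{nH}}\quad(y\in F),\qquad s(y)=\operatorname{sign}(a(y))\quad(y\in S).
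$$

Call $\theta\in\{\pm1\}^n$ *bad* if $\langle\theta,a(y)\rangle>28+d(y)$ for some $y\in F$. We claim that some $\Gamma$ has all of the following properties:

- **(a)** $\Pr_\theta[\theta\text{ is bad}]\le e^{-2H}$.
- **(b)** $\Lambda:=\sum_{|J|\le4k}\big(\mathbb E_y\chi_J(s(y))\big)^2\le e^{2k}$.
- **(c)** $\mathbb E_y\|a(y)\|^2\le1$.
- **(d)** $\tau\langle s(y),a(y)\rangle\ge31$ for at least three quarters of the $y\in S$.

For (a), fix $\theta$. Each $\langle\theta,a(y)\rangle$ is a centered Gaussian with variance at most $1/H$. With $t=\max(1,\lceil d(y)\rceil)$, we have $4t^{3/4}\le27+t\le28+d(y)$. By (L1),

$$
\Pr_\Gamma[\theta\text{ is bad}]\le\sum_{t\ge1}\exp(3Ht^{3/2}-8Ht^{3/2})\le e^{-4H}.
$$

By Markov's inequality, (a) fails with probability at most $e^{-2H}$.

For (b), the coordinates of the pair $(s(y),s(y'))$ are independent, with correlation $\varrho=\frac2\pi\arcsin\langle u(y),u(y')\rangle$. Note that $|\varrho|\le|\langle u(y),u(y')\rangle|$. By (7),

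$$
\mathbb E_\Gamma\Lambda=\mathbb E_{y,y'}\sum_{j\le4k}\binom nj\varrho^j\le(1+k/n)^n+4e^{-H/2}\Big(\frac{en}{4k}\Big)^{4k}\le e^k+1.
$$

The last step uses $8\varepsilon\log(2\varepsilon^{-7})\le1/4$. So (b) fails with probability at most $2e^{-k}$.

Property (c) fails with probability at most $1/H$, since $\mathbb E_\Gamma\|a(y)\|^2\le1/H$.

For (d), Chebyshev's inequality gives $\Pr[\|\Gamma u(y)\|_1<n/2]\le12/n$. Outside this event,

$$
\tau\langle s(y),a(y)\rangle=\tau\|a(y)\|_1\ge\frac{\varepsilon^2\delta}2\sqrt{\frac nH}\ge\frac\delta{2\varepsilon}\ge31.
$$

So (d) fails with probability at most $48/n$.

The four failure probabilities sum to less than one. Fix a $\Gamma$ satisfying (a)–(d).

**Step 2: from random to aligned scores.** Let $p$ be a real polynomial of degree at most $2k$. Expanding $p^2$ and using Cauchy-Schwarz gives $\mathbb E_y\,p(s(y))^2\le\Lambda^{1/2}\|p\|_{L^4}^2$. By (b) and (2),

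$$
\mathbb E_y|p(s(y))|\le e^{k/2}(3e^2)^k\,\|p\|_{L^1}\le e^{4k}\|p\|_{L^1}.
\tag{8}
$$

**Step 3: certificates.** If $\theta$ is not bad, the affine function $28+d(y)-\langle\theta,a(y)\rangle$ is nonnegative on $F$. Apply Proposition 2 to $F$, and append a diagonal entry for $1-d(y)$, which is nonnegative on $S$. For bad $\theta$, use the zero matrix. This gives PSD matrices $f(\theta)$ and $g(y)$ of order $m+2$ such that

$$
\operatorname{tr}(f(\theta)g(y))=\big(1-\mathbf 1_{\rm bad}(\theta)\big)\big(29-\langle\theta,a(y)\rangle\big)\qquad(y\in S).
\tag{9}
$$

The range of $\bar g=\mathbb E_yg(y)$ contains the range of every $g(y)$. Restrict to it, and replace $g$ by $\bar g^{-1/2}g\bar g^{-1/2}$ and $f$ by $\bar g^{1/2}f\bar g^{1/2}$. This preserves (9) and gives $\mathbb E_yg(y)=I_\mu$ for some $\mu\le m+2$.

Averaging (9) over $y$ now shows that $\operatorname{tr}f(\theta)\le|29-\langle\theta,\mathbb E_ya(y)\rangle|$. By (c),

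$$
\mathbb E_\theta\operatorname{tr}f\le30,\qquad\mathbb E_\theta\|f\|^2\le\mathbb E_\theta(\operatorname{tr}f)^2\le30^2.
$$

**Step 4: low-degree certificates.** Write $T_\tau f=VV^\top$ as in Proposition 10. Let $P=V^{\le k}(V^{\le k})^\top$. This matrix polynomial has degree at most $2k$ and is PSD at every point of the cube.

For $j>k$ we have $\binom nj\le(en/k)^j$. Moreover, $2\tau^2\sqrt{en/k}\le5\sqrt\varepsilon\le e^{-10}$. Hence

$$
\mathbb E_\theta\|V-V^{\le k}\|^2\le30\sqrt\mu\,e^{-10k}.
$$

Also $\mathbb E_\theta\|V^{\le k}\|^2\le\mathbb E_\theta\|V\|^2=\mathbb E_\theta\operatorname{tr}f\le30$. Cauchy-Schwarz then gives $\mathbb E_\theta\|T_\tau f-P\|\le60\mu e^{-5k}$.

The part of $T_\tau f$ above degree $2k$ has mean norm at most $30\tau^{2k}\le30e^{-5k}$. So the polynomial $\mathcal E=(T_\tau f)^{\le2k}-P$ satisfies $\mathbb E_\theta\|\mathcal E\|\le90\mu e^{-5k}$. Applying (8) to each of its $\mu^2$ entries gives

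$$
\mathbb E_y\|\mathcal E(s(y))\|\le90\mu^3e^{-k}.
\tag{10}
$$

To account for the bad scores, put

$$
p_0=(T_\tau\mathbf 1_{\rm bad})^{\le2k},\qquad p_i=\big(T_\tau(\theta_i\mathbf 1_{\rm bad})\big)^{\le2k}\quad(1\le i\le n).
$$

Each has $L^2$ norm at most $e^{-H}$, by (a). By (8), for large $H$,

$$
\mathbb E_y\sum_{i=0}^n|p_i(s(y))|\le(n+1)e^{4k-H}\le\frac1{8\cdot29}.
\tag{11}
$$

**Step 5: evaluation at an aligned score.** Apply $T_\tau$ to (9) and truncate at degree $2k$. For every $\theta$ and every $y\in S$,

$$
0\le\operatorname{tr}(P(\theta)g(y))=29-\tau\langle\theta,a(y)\rangle-29p_0(\theta)+\sum_{i=1}^na_i(y)p_i(\theta)-\operatorname{tr}(\mathcal E(\theta)g(y)).
\tag{12}
$$

Consider the four bounds

$$
\|a(y)\|\le8,\qquad\operatorname{tr}g(y)\le8\mu,\qquad\|\mathcal E(s(y))\|\le720\mu^3e^{-k},\qquad\sum_{i=0}^n|p_i(s(y))|\le\frac1{29}.
$$

By Markov's inequality, each fails on at most one eighth of $S$. This uses (c), $\mathbb E_yg(y)=I_\mu$, (10) and (11), respectively. Some $y\in S$ therefore satisfies all four, as well as the inequality in (d).

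Taking this $y$ and $\theta=s(y)$ in (12) gives

$$
0\le29-31+1+5760\,\mu^4e^{-k}.
$$

Thus $\varepsilon H\le k\le\log5760+4\log(m+2)$, which proves the proposition. ∎

### A.5 Proofs of Propositions 5 and 6

For Proposition 5, the case $R=0$ is trivial, since at most one structure can then be robust. Otherwise, a ball of radius $\delta R$ contains the association of at most one robust structure, because the rule gives only one answer at its center. Theorem 3 with $K=1$ proves the first claim.

In general, Proposition 7 partitions the robust structures into at most $m^2(1+B)$ faces. Theorem 3 applies to each face, with the same $R$ and with $K=1$. Summing over the faces proves the second claim.

For Proposition 6, take $X=I$, $R=\sqrt N$ and $\delta=\sqrt p/2$. Two binary words in a Euclidean ball of radius $\delta R$ are at Hamming distance at most $pN$. Such a ball therefore contains at most $K$ codewords, and Theorem 3 gives the bound. If the minimum distance exceeds $2pN$, then $K=1$. ∎
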